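# On the limits of asymptotic independence in the Chatterjee-Spearman test

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent continuous variables, the two directed Chatterjee correlations and Spearman's correlation are asymptotically normal and mutually independent. We ask how far into the tails this independence extends. First, we prove that the joint large deviation rate of the two Chatterjee correlations at $(x,y)\in(-1/2,1)^2$ is the sum of the marginal rates if and only if $(1+3\lambda(x))(1+3\lambda(y))\le 4$. Here $\lambda(x)$ is the maximal correlation of an explicit copula for $x>0$, and is zero otherwise. On the diagonal the transition occurs at $\lambda=1/3$, numerically near $x=0.23$. Second, beyond this critical curve, conditioning on the joint upper tail makes the empirical copula move away from independence. Just beyond the curve, it forces the Spearman, Kendall and quadrant correlations away from zero with a common random sign. Third, Chatterjee's correlation has no such region of independence with these three correlations: at any fixed levels in $(0,1)$, the joint upper tail is exponentially larger than the product of the marginal tails. The main tool is a sharp hypercontractive inequality for entropic optimal transport with cost $|u-v|$ and uniform margins.

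## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of a pair of continuous random variables. Every statement in this paper is made under the null hypothesis
$$H_0: X\perp Y.$$
Sort the pairs by $X$, and let $R_i$ be the rank of the $Y$-value in the $i$th pair. Then $R$ is a uniform random permutation. Chatterjee's correlation [1] is
$$\xi_n=\xi_n(X,Y)=1-\frac{3\sum_{i=1}^{n-1}|R_{i+1}-R_i|}{n^2-1},$$
and we write $\xi_n'=\xi_n(Y,X)$ for the same function of $R^{-1}$.

The statistic $\xi_n$ estimates a measure that vanishes only under independence [2]. However, it is asymmetric and has low local power [3]. Zhang addressed these points by combining it with $\xi_n'$ [4], with Spearman's $S_n$ [5], and then with both [6]. The last paper shows that
$$\sqrt n\,(S_n,\xi_n,\xi_n')\xrightarrow{d}N\big(0,\operatorname{diag}(1,2/5,2/5)\big),$$
and gives analogous results for Kendall's $\tau_n$ and the quadrant correlation $Q_n$. Its p-values are obtained by multiplying marginal probabilities.

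These results concern fluctuations of order $n^{-1/2}$, whereas screening thousands of pairs, as in the gene expression study of [6], involves the far tail. Independence cannot persist indefinitely, since a sample close to a monotone curve makes all three statistics large at once. This raises three questions. Does the independence of $\xi_n$ and $\xi_n'$ extend to deviations of fixed size, and if so, exactly where does it stop? What does a null sample look like beyond that point? Does the independence of $\xi_n$ and $S_n$ have a similar range?

Earlier tail results do not answer these questions. Liu, Shao & Xu [7] proved a Cramér-type theorem for $\xi_n$ alone, up to $n^{1/6}$ standard deviations. The large deviation principle (LDP) for the empirical copula is known [8, 9, 10] and covers $S_n$, $\tau_n$ and $Q_n$, but $\xi_n$ is not a continuous function of that copula. The marginal rate of $\xi_n$ is accessible through [9, 11], because the cyclically closed sum in its definition is Spearman's footrule of a random $n$-cycle. We do not claim that rate as new. The closest joint result we know is due to Bercu, Bonnefont, Fredes & Richou [12]. They showed that the numbers of descents of $R$ and $R^{-1}$ have an additive rate function everywhere. For Chatterjee's correlation we find a phase transition instead, and we locate it exactly.

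Section 2 answers the three questions. Section 3 applies the results to combined tests, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 Method

### 2.1 A joint large deviation principle

We identify a copula with a probability measure $\mu$ on $[0,1]^2$ with uniform margins, and use the weak topology. Write $\Pi$ for the independence copula, $\mu^\top$ for the transpose of $\mu$, and $\mu_u$ for the conditional law of the second coordinate given that the first equals $u$. The empirical copula $\mu_n$ spreads mass $1/n$ uniformly over each square $(\frac{i-1}n,\frac in]\times(\frac{R_i-1}n,\frac{R_i}n]$.

Let $\ell$ be Lebesgue measure on $[0,1]$. We write $H(\cdot\mid\cdot)$ for relative entropy and $H(\cdot)$ for relative entropy with respect to Lebesgue measure on the relevant cube. For a law $\Lambda$ of $(V,V')$ or of $(U,V,V')$, put
$$\zeta(\Lambda)=1-3E_\Lambda|V-V'|.$$
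Let $\mathcal L(\mu)$ be the set of laws of $(U,V,V')$ under which $(U,V)$ and $(U,V')$ both have law $\mu$. When $H(\mu)<\infty$, define
$$I_\mu(x)=\inf\{H(\Lambda)-2H(\mu):\ \Lambda\in\mathcal L(\mu),\ \zeta(\Lambda)=x\}.$$
The quantity being minimized is the conditional mutual information of $V$ and $V'$ given $U$, so it is nonnegative.

**Lemma 1.** *The triple $(\mu_n,\xi_n,\xi_n')$ satisfies an LDP at speed $n$ with good rate function*
$$\mathcal J(\mu,x,y)=H(\mu)+I_\mu(x)+I_{\mu^\top}(y),$$
*where $\mathcal J=\infty$ if $H(\mu)=\infty$.*

Put $I(x)=I_\Pi(x)$ and $J(x,y)=\inf_\mu\mathcal J(\mu,x,y)$. Then $J$ is the rate function of $(\xi_n,\xi_n')$, and Appendix A.4 shows that $I$ is the rate function of $\xi_n$ on $(-1/2,1)$.

Lemma 1 displays two ways to inflate the statistics. Neighboring ranks can be made similar, which must be paid for separately in each direction. Alternatively, the copula can be deformed, which is paid for once and helps in both directions.

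### 2.2 The critical curve

For $\theta\in\mathbb R$ and a probability measure $\nu$ on $[0,1]$, let
$$\mathrm{OT}_\theta(\nu)=\min_\gamma\{H(\gamma\mid\nu\otimes\nu)+\theta E_\gamma|V-V'|\},$$
where $\gamma$ has both margins $\nu$. We use the following standard fact [13]. The minimizer is unique, and its density with respect to $\nu\otimes\nu$ is $e^{-\theta|v-v'|}/(w(v)w(v'))$. Here $w$ is the unique positive continuous solution of
$$w(v)=\int e^{-\theta|v-v'|}\,w(v')^{-1}\,d\nu(v').$$

For $\nu=\ell$, denote the solution by $w_\theta$, the minimizer by $\gamma_\theta$ and its density by $p_\theta$. Let $T_\theta f(u)=\int p_\theta(u,v)f(v)\,dv$.

**Lemma 2.**

(i) *The map $\theta\mapsto\zeta(\gamma_\theta)$ is an increasing homeomorphism from $\mathbb R$ onto $(-1/2,1)$ that fixes $0$. Its inverse $\theta(x)$ satisfies $I(x)=H(\gamma_{\theta(x)})$.*

(ii) *For $x\le0$, $T_{\theta(x)}$ is negative semidefinite on mean-zero functions, and we set $\lambda(x)=0$. For $x>0$ it is positive semidefinite. Its largest eigenvalue $\lambda(x)$ on mean-zero functions is then simple, with a strictly increasing eigenfunction. The map $\lambda$ is an increasing homeomorphism of $(0,1)$, and $\lambda(x)\ge x$.*

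(iii) *For $\kappa\in(0,1)$ let $b(s)=s^{-1}\{1-(1-s^2)e^{\kappa s^2}\}^{1/2}$. The graph of $\lambda$ on $(0,1)$ is parametrized by*
$$x=1-\frac32\,\frac{\int_0^1(1-s^2)/b}{\big(\int_0^1 1/b\big)^2},\qquad \frac1\lambda-1=\frac1\kappa\min_{g(0)=0}\frac{\int_0^1e^{-\kappa s^2}b\,g'^2}{\int_0^1g^2/b}.\tag{1}$$

For $x>0$, $\lambda(x)$ is thus the maximal correlation of $\gamma_{\theta(x)}$. The maximal correlation always gives a lower bound for the exponent in a hypercontractive inequality [14], but the bound need not be attained. The next lemma shows that it is attained for every member of our family with $\theta>0$.

**Lemma 3.** *For $x\in(-1/2,1)$ and $f\in L^{1+\lambda(x)}[0,1]$,*
$$\langle f,T_{\theta(x)}f\rangle\le\|f\|_{1+\lambda(x)}^2.$$
*If $x>0$, equality holds only for constant $f$.*

We can now state the main result.

**Theorem 1.** *Let $x,y\in(-1/2,1)$. Then $J(x,y)\le I(x)+I(y)$, with equality if and only if*
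$$(1+3\lambda(x))(1+3\lambda(y))\le4.\tag{2}$$
*If $x,y\in(0,1)$, the limit*
$$\lim_{n\to\infty}\frac1n\log\frac{P(\xi_n\ge x,\ \xi_n'\ge y)}{P(\xi_n\ge x)\,P(\xi_n'\ge y)}$$
*exists. It is zero when (2) holds and strictly positive otherwise.*

Condition (2) holds whenever $\min(x,y)\le0$. We call the set where (2) is an equality the *critical curve*. On the diagonal, (2) reads $x\le x_c$, where $\lambda(x_c)=1/3$. Lemma 2 gives $0<x_c\le1/3$. A rough quadrature of (1) gives $x_c\approx0.23$; no proof uses this value.

The number $1/3$ has a simple explanation. Each observation has two neighbors in the $X$-order and two in the $Y$-order, and $1/3$ is the usual linear stability threshold on a graph of degree four. Linear stability yields only the necessity of (2). Sufficiency requires ruling out copulas far from $\Pi$, which is the role of Lemma 3.

### 2.3 The sample beyond the critical curve

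The transition can be seen in the data. Let $E_n=\{\xi_n\ge x,\ \xi_n'\ge y\}$.

**Theorem 2.** *Let $x,y\in(0,1)$.*

(i) *If (2) holds, then $\mu_n\to\Pi$ in probability given $E_n$. In particular, $S_n$, $\tau_n$ and $Q_n$ tend to zero.*

(ii) *If (2) fails, there is $\delta>0$ such that, with conditional probability tending to one, the sample versions of Hoeffding's $D$, Blum-Kiefer-Rosenblatt's $R$ and Bergsma-Dassios' $\tau^*$ all exceed $\delta$.*

(iii) *There is an open set $O$ containing the critical curve such that, if $(x,y)\in O$ and (2) fails, then for some $\delta>0$*
$$P\big(\min(S_n,\tau_n,Q_n)>\delta\mid E_n\big)\to\tfrac12,\qquad P\big(\max(S_n,\tau_n,Q_n)<-\delta\mid E_n\big)\to\tfrac12.$$

The event $E_n$ is invariant under $Y\mapsto-Y$ and does not refer to monotone association. Part (iii) says that such an association nevertheless appears, with a sign chosen at random.

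### 2.4 Chatterjee's correlation and the monotone correlations

For the other pairs in the combined tests, there is no region of independence in the upper tails.

**Theorem 3.** *Let $\rho_n$ be any one of $S_n$, $\tau_n$ and $Q_n$. For all $x,r\in(0,1)$,*
$$\liminf_{n\to\infty}\frac1n\log\frac{P(\xi_n\ge x,\ |\rho_n|\ge r)}{P(\xi_n\ge x)\,P(|\rho_n|\ge r)}>0.$$

## 3 Application to combined tests

The max-type statistics of [6] are unaffected on the exponential scale, because the probability of a union of three events is within a factor of three of the largest one. The situation differs for rules that accumulate evidence, such as the averages suggested in the discussion of [6]. For two independent copies of $\xi_n$, convexity of $I$ shows that the average has upper tail exponent $2I(x)$.

**Corollary 1.** *For $0<x\le x_c$,*
$$\lim_{n\to\infty}\frac1n\log P\Big(\frac{\xi_n+\xi_n'}2\ge x\Big)=-2I(x).$$
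*For $x_c<x<1$, the lower limit is strictly larger than $-2I(x)$.*

Calibrating the average as if its components were independent therefore gives the correct exponent up to $x_c$. Beyond $x_c$ it gives p-values that are exponentially too small. By Theorem 3, multiplying the tail probabilities of $\xi_n$ and $|S_n|$ understates their joint tail by an exponential factor at all fixed levels in $(0,1)$.

## 4 Discussion and conclusions

The three statistics in the symmetrized Chatterjee-Spearman test are mutually independent in the central limit regime, but that independence has two different ranges. The two Chatterjee correlations remain independent on the exponential scale up to an exact critical curve. The independence between Chatterjee's correlation and a monotone correlation fails for upper deviations of every fixed size.

Our results have some limitations. They are logarithmic and do not identify subexponential factors. Beyond the critical curve, $J$ is given only by the variational formula of Lemma 1. Finally, Theorem 2(iii) is proved only near the curve. We expect it to hold wherever (2) fails, but have no proof.

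## Appendix

### A.1. Proof of Lemma 1

Set $R_{n+1}=R_1$ and $\Lambda_n=n^{-1}\sum_i\delta_{(i/n,R_i/n,R_{i+1}/n)}$. Define $\Lambda_n'$ in the same way from $R^{-1}$. Up to uniformly vanishing errors, $\mu_n$ is a margin of $\Lambda_n$, $\xi_n=\zeta(\Lambda_n)$ and $\xi_n'=\zeta(\Lambda_n')$.

Call $(\Lambda,\Lambda')$ admissible if $\Lambda\in\mathcal L(\mu)$ and $\Lambda'\in\mathcal L(\mu^\top)$ for some copula $\mu$. By the contraction principle, it suffices to prove an LDP for $(\Lambda_n,\Lambda_n')$ with rate
$$F=H(\Lambda)+H(\Lambda')-3H(\mu)$$
on admissible pairs with $H(\mu)<\infty$, and $F=\infty$ elsewhere. The space is compact, so it is enough to find the exponential rates of shrinking neighborhoods [15, Theorem 4.1.11]. The admissible set is closed and $(\Lambda_n,\Lambda'_n)$ approaches it uniformly, so only admissible pairs matter.

Fix such a pair and a power of two $k$. Divide $[0,1]$ into $k$ equal intervals, and divide $\{1,\dots,n\}$ into the corresponding blocks $B_1,\dots,B_k$. Let $\Lambda^k,\Lambda'^k,\mu^k$ be the arrays of cell masses, and let $h$ denote Shannon entropy.

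For each $p$, record the word listing the blocks of $R_i$ for $i\in B_p$. For each $q$, record the word listing the blocks of $R^{-1}_j$ for $j\in B_q$. The letter counts of these $2k$ words are the rows and columns of the table
$$N_{pq}=\#\{i\in B_p:R_i\in B_q\}.$$
Conversely, any $2k$ words with a common table arise from exactly $\prod N_{pq}!$ permutations. Indeed, it remains only to match $N_{pq}$ positions with $N_{pq}$ values in each cell.

In this paragraph, $o(1)$ refers to letting the length tend to infinity and then $\delta\to0$. Let $a$ be a probability array on pairs of letters with both margins $a_1$. The number of words of length $L$ whose frequencies of consecutive pairs are within $\delta$ of $a$ is
$$\exp\{L(h(a)-h(a_1)+o(1))\}$$
by [15, Theorem 3.1.13]. The lower bound persists if we prescribe exact letter counts with frequencies tending to $a_1$. To see this, change $O(\delta L)$ letters in each word; this operation has fibers of size $e^{o(1)L}$. Also $\prod N_{pq}!/n!=\exp\{-n(h(\mu^k)+o(1))\}$ when $N/n$ is within $O(\delta)$ of $\mu^k$. For an upper bound, we count all families of words with the required pair frequencies. For a lower bound, we use a single table obtained by rounding $n\mu^k$ to have the correct margins. It follows that the cell masses of $(\Lambda_n,\Lambda_n')$ are within $\delta$ of $(\Lambda^k,\Lambda'^k)$ with probability $\exp\{-n(F_k+o(1))\}$, where
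$$F_k=3h(\mu^k)-h(\Lambda^k)-h(\Lambda'^k)=H_k(\Lambda)+H_k(\Lambda')-3H_k(\mu).$$

Here $H_k$ is relative entropy on the grid, which increases to $H$. Since also $F_k\ge H_k(\mu)$, we have $F_k\to F$ whether or not $H(\mu)$ is finite.

The grid boundaries have zero mass, so cell masses are continuous at $(\Lambda,\Lambda')$. This gives the local upper bound. Every neighborhood of $(\Lambda,\Lambda')$ contains the event just considered for all large $k$ and sufficiently small $\delta$. This gives the local lower bound. ∎

### A.2. Proof of Lemma 2

**Part (i).** For any copula $\mu$ and $\Lambda\in\mathcal L(\mu)$, the form of $p_\theta$ gives
$$H(\Lambda\mid\ell\otimes\gamma_\theta)=H(\Lambda)+\tfrac\theta3(1-\zeta(\Lambda))+2\int\log w_\theta .$$
Subtracting the same identity for $\Lambda=\ell\otimes\gamma_\theta$ yields
$$H(\Lambda)=H(\Lambda\mid\ell\otimes\gamma_\theta)+H(\gamma_\theta)+\tfrac\theta3\big(\zeta(\Lambda)-\zeta(\gamma_\theta)\big).\tag{3}$$
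Hence $I(\zeta(\gamma_\theta))=H(\gamma_\theta)$.

The measures $\gamma_\theta$ are distinct. Apply (3) to $\ell\otimes\gamma_t$, exchange $t$ and $\theta$, and add the two identities. This shows that $\zeta(\gamma_\theta)$ is strictly increasing.

The function $\log w_\theta$ is $|\theta|$-Lipschitz, and its level is fixed by $\iint p_\theta=1$. By the Arzelà-Ascoli theorem and uniqueness, $w_\theta$ is continuous in $\theta$ in the supremum norm.

Let $\Pi_m$ be the copula that is uniform on the $m$ diagonal squares of side $1/m$. It has finite entropy, and $\zeta(\Pi_m)=1-1/m$. The copula that is uniform on the two off-diagonal quadrants also has finite entropy, and attains the minimal value $\zeta=-1/2$. Comparing $\gamma_\theta$ with these copulas in the definition of $\mathrm{OT}_\theta(\ell)$ gives the limits as $\theta\to\pm\infty$. Finally, $\gamma_0=\Pi$.

**The operator $T_\theta$.** The case $\theta=0$ is trivial. For $\theta\ne0$, write $w=w_\theta$ and $\sigma=w^2/(2\theta)$. Let $f$ be continuous and $g=T_\theta f$. Differentiating $wg=\int e^{-\theta|\cdot-v|}f(v)/w(v)\,dv$ gives
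$$(wg)''=\theta^2wg-2\theta f/w,\qquad (wg)'=\theta wg\ \text{ at }0,\qquad (wg)'=-\theta wg\ \text{ at }1.$$
The case $f=g=1$ gives $w''=\theta^2w-2\theta/w$, so $w$ is smooth. Combining the two cases,
$$g-(\sigma g')'=f,\qquad g'(0)=g'(1)=0.\tag{4}$$

If $f$ is a nonconstant eigenfunction with eigenvalue $t\neq0$, then $t(\|f\|_2^2+\int\sigma f'^2)=\|f\|_2^2$. For $\theta<0$ we have $\sigma<0$, so $t>0$ would force $t>1$. This is impossible for a Markov operator, which proves the assertion for $x<0$.

Now let $\theta>0$. By (4), $T_\theta$ is positive semidefinite and $\lambda=1/(1+\omega)$, where $\omega$ is the first nonzero Neumann eigenvalue of $g\mapsto-(\sigma g')'$. The map $g\mapsto\sigma g'$ identifies the nonzero Neumann spectrum with the Dirichlet spectrum of $\psi\mapsto-\sigma\psi''$. Thus $\omega$ is simple, and its eigenfunction $\varphi=\varphi_\theta$, normalized in $L^2$, can be chosen so that $\psi=\sigma\varphi'$ is the positive Dirichlet ground state:
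$$\psi''=-\omega\psi/\sigma,\qquad\psi(0)=\psi(1)=0,\qquad\psi>0\text{ on }(0,1).\tag{5}$$
By uniqueness, $w$ and $\psi$ are symmetric about $1/2$. Hence $\varphi$ is strictly increasing and antisymmetric about $1/2$.

**The parametrization.** Split $w=w_-+w_+$ into its integrals over $v<u$ and $v>u$. Put
$$M(u)=\gamma_\theta(V<u<V')=w_-w_+ .$$
Differentiation gives $w'=\theta(w_+-w_-)$ and $M'=(w_+-w_-)/w$. With $z=2\theta M$, it follows that
$$w^2=w(0)^2e^{z},\qquad M'^2=1-4M/w^2,\qquad z''=-4\theta w(0)^{-2}e^{-z}(1-z).$$

Let $\kappa=\max z$. Since $z''\le0$ at the maximum, $\kappa\le1$. If $\kappa=1$, uniqueness for the last equation would give $z\equiv1$, contrary to $z(0)=0$. Hence $\kappa<1$ and $z$ is strictly concave. In particular,
$$\sigma\text{ is increasing on }[0,1/2],\qquad\sigma(1/2)/\sigma(0)=e^\kappa.\tag{6}$$

Since $M'(1/2)=0$, we have $w(1/2)^2=2\kappa/\theta$. On $[0,1/2]$ substitute $z=\kappa(1-s^2)$. Then
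$$M'=s\,b(s),\qquad |du|=\frac{\kappa\,ds}{\theta\,b(s)},\qquad\sigma=\frac{\kappa}{\theta^2}e^{-\kappa s^2}.$$
Integrating $|du|$ gives $\theta=2\kappa\int_0^11/b$. The identity $E|V-V'|=2\int M$ gives the first formula in (1). The Rayleigh quotient on $[0,1/2]$, with a Dirichlet condition at $1/2$, gives the second.

The function $b$ is positive, continuous in $(s,\kappa)$, at most one, and decreasing in $\kappa$. Therefore $\theta$ is continuous and strictly increasing in $\kappa$, and $\omega$ is continuous and strictly decreasing. Moreover, $\omega\to\infty$ as $\kappa\to0$. The test function $\sin(\pi s/2)$ gives $\omega\le\pi^2/(4\kappa)$, so
$$\lambda\ge\frac{4\kappa}{4\kappa+\pi^2}\ge\frac{2\kappa}7.\tag{7}$$
Finally,
$$M(u)=u(1-u)-\mathrm{Cov}(1_{V\le u},1_{V'\le u})\ge(1-\lambda)u(1-u).$$
Integrating gives $x\le\lambda$, so $\lambda\to1$ as $x\to1$. ∎

### A.3. Proof of Lemma 3

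For $x\le0$, Lemma 2(ii) gives $\langle f,T_\theta f\rangle\le(\int f)^2$. This extends from $L^2$ to $L^1$ because the kernel is bounded.

Let $x>0$ and $p=1/\lambda=1+\omega$. The operator $T_\theta$ is compact from $L^{1+\lambda}$ to $C[0,1]$, so $\langle f,T_\theta f\rangle$ attains its maximum on the unit sphere. Since the kernel is strictly positive, every maximizer has constant sign, say $f\ge0$. Its Euler-Lagrange equation says that $T_\theta f$ is proportional to $f^\lambda$. A suitable multiple $g$ of $T_\theta f$ then satisfies $g=T_\theta(g^p)$. By (4), $g$ is a smooth positive solution of
$$g-(\sigma g')'=g^p,\qquad g'(0)=g'(1)=0.$$

It suffices to show that $g$ is constant. We use the method of integral identities from rigidity theory [16, 17], with the ground state $\psi$ taking the place of a curvature assumption.

**Step 1: an identity.** For a constant $a$ to be chosen, define
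$$j=\sigma g',\qquad F=g^aj,\qquad Z=F/\psi,\qquad A=\psi Z',\qquad B=g^{a-1}j^2/\sigma,$$
$$N(u)=\int_0^u\frac{\psi^3\sigma'}{\sigma^2},\qquad r=\frac{\sigma N}{\psi^3}.$$
The function $Z$ is smooth on $[0,1]$, because $F$ vanishes at both ends and $\psi$ has simple zeros there. By symmetry, $N(0)=N(1)=0$ and $r(u)=r(1-u)$. None of the integrations by parts below has a boundary term.

By (5),
$$\int A^2=\int F'^2-\omega\int F^2/\sigma.$$
Next, integrate by parts using $j'=g-g^p$, and then substitute $g^{p-1}=1-j'/g$:
$$\int g^{2a}j'^2=\int\frac{F^2}\sigma\big\{(2a+p)g^{p-1}-(2a+1)\big\}=\omega\int\frac{F^2}\sigma-(2a+p)\int\frac{g^{2a-1}j^2j'}\sigma .$$
Since $F'=g^aj'+aB$, these two identities give
$$\int A^2=a^2\int B^2-p\int\frac{g^{2a-1}j^2j'}{\sigma}.$$
Two more integrations by parts give
$$\begin{aligned}-\int\frac{g^{2a-1}j^2j'}\sigma&=\frac{2a-1}3\int B^2-\frac13\int N'Z^3g^{-a-1}\\&=\frac{2a-1}3\int B^2+\int rAB-\frac{a+1}3\int rB^2 .\end{aligned}$$
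Take $a=-p/4$ and complete the square. The result is
$$\int\Big(A-\frac{pr}2B\Big)^2+p^2\int\Big\{\frac{\lambda(1+r)}3-\frac14\Big(r-\frac12\Big)\Big(r+\frac56\Big)\Big\}B^2=0.\tag{8}$$
The expression in braces is strictly positive whenever
$$0\le r\le\tfrac12+\tfrac43\lambda.\tag{9}$$

**Step 2: verification of (9).** By symmetry we may work on $(0,1/2]$, where $r\ge0$ by (6). The Wronskian $W=\psi'w-\psi w'$ satisfies
$$W'=-\frac{\theta\psi}w\,(\theta w^2+2\omega-2).$$
As $w$ is increasing, $W'$ changes sign at most once, and only from positive to negative. Also $W(0)>0$ and $W(1/2)=0$. Hence $W\ge0$, that is, $\psi/\sqrt\sigma$ is nondecreasing. Therefore
$$r(u)\le\sigma(u)^{-1/2}\int_0^u\sigma^{-1/2}\sigma'=2\Big(1-\sqrt{\sigma(0)/\sigma(u)}\Big)\le2(1-e^{-\kappa/2}).$$
The function $2(1-e^{-\kappa/2})-8\kappa/21$ is increasing on $[0,1]$, and its value at $1$ is less than $0.41$. Together with (7), this proves (9).

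Now (8) forces $B\equiv0$, so $g$ is constant. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

Write $\alpha=\theta(x)$ and $\beta=\theta(y)$. Put $c_\alpha=2\lambda(x)/(1+\lambda(x))$, and define $c_\beta$ in the same way. Condition (2) is equivalent to $c_\alpha+c_\beta\le1$. Define
$$G_\theta(\nu)=-\mathrm{OT}_\theta(\nu)-2\int\log w_\theta\,d\nu .$$
If $\nu$ has density $f$ and finite entropy, then
$$G_\theta(\nu)=\max_\gamma\{2H(\nu)-H(\gamma\mid\gamma_\theta)\},$$
where $\gamma$ has both margins $\nu$. In particular, $G_\theta(\ell)=0$.

Let $h\geq 0$ be integrable, with $\log h\in L^1(\nu)$. The variational inequality for relative entropy, applied to $\log h(v)+\log h(v')$, gives
$$G_\theta(\nu)\le2\int\log(f/h)\,d\nu+\log\langle h,T_\theta h\rangle.\tag{10}$$
Taking $h=f^{1/(1+\lambda(x))}$ and using Lemma 3, we obtain
$$G_\alpha(\nu)\le c_\alpha H(\nu),\quad\text{strictly if }x>0\text{ and }\nu\ne\ell.\tag{11}$$

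Apply (3) to $\Lambda$ and $\Lambda'$, and condition on their first coordinates. For all $x',y'$ and all $\mu$ of finite entropy, this gives
$$\mathcal J(\mu,x',y')\ge I(x)+I(y)+\tfrac\alpha3(x'-x)+\tfrac\beta3(y'-y)+\mathcal E(\mu),\tag{12}$$
where
$$\mathcal E(\mu)=H(\mu)-\int G_\alpha(\mu_u)\,du-\int G_\beta(\mu^\top_u)\,du\ \ge\ (1-c_\alpha-c_\beta)H(\mu).$$

**The marginal rate.** Take $y=0$ in (12), so that $\beta=c_\beta=0$, and note that $\mathcal J(\Pi,x,0)=I(x)$. This shows that $I$ is the rate of $\xi_n$ on $(-1/2,1)$. The function $I$ is convex and finite there, hence continuous. Consequently $P(\xi_n\ge x)=e^{-nI(x)+o(n)}$ for $x\in(0,1)$.

**Sufficiency.** We always have $\mathcal J(\Pi,x,y)=I(x)+I(y)$. Under (2), $\mathcal E\ge0$, so (12) gives $J(x,y)=I(x)+I(y)$.

**Necessity.** If (2) fails, then $x,y>0$. For small $\varepsilon$, let $\mu^\varepsilon$ have density $1+\varepsilon\varphi_\beta(u)\varphi_\alpha(v)$, and let $\Lambda^\varepsilon$ have density
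$$p_\alpha(v,v')\Big\{1+\varepsilon\varphi_\beta(u)\frac{\varphi_\alpha(v)+\varphi_\alpha(v')}{1+\lambda(x)}\Big\}.$$
The eigenvalue equation shows that $\Lambda^\varepsilon\in\mathcal L(\mu^\varepsilon)$. Its $(V,V')$ margin is $\gamma_\alpha$, so $\zeta(\Lambda^\varepsilon)=x$. Taylor expansion gives
$$H(\mu^\varepsilon)=\frac{\varepsilon^2}2+O(\varepsilon^3),\qquad H(\Lambda^\varepsilon\mid\ell\otimes\gamma_\alpha)=\frac{\varepsilon^2}{1+\lambda(x)}+O(\varepsilon^3).$$
Make the same construction for the transpose and use (3). For small $\varepsilon>0$,
$$J(x,y)\le I(x)+I(y)+\tfrac12\varepsilon^2(1-c_\alpha-c_\beta)+O(\varepsilon^3)<I(x)+I(y).$$

**Tail probabilities.** Let $x,y\in(0,1)$, and let $J^+$ be the minimum of $\mathcal J(\mu,x',y')$ over all $\mu$ and all $x'\ge x$, $y'\ge y$.

Let $\Lambda^{(m)}\in\mathcal L(\Pi_m)$ make $V$ and $V'$ conditionally independent given $U$. It has finite entropy and $\zeta(\Lambda^{(m)})=1-1/m$. Choose $m$ so that this exceeds $x$ and $y$. Mix a minimizing pair $(\Lambda,\Lambda')$ with $(\Lambda^{(m)},\Lambda^{(m)})$, giving the latter weight $\varepsilon$. The mixture is admissible and satisfies both constraints strictly. Each of its three entropies converges as $\varepsilon\to0$, by convexity and lower semicontinuity.

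The infimum over the open quadrant therefore also equals $J^+$, and
$$P(E_n)=e^{-nJ^++o(n)}.\tag{13}$$
Under (2), inequality (12) with $\alpha,\beta>0$ gives $J^+=I(x)+I(y)$. Otherwise $J^+\le J(x,y)<I(x)+I(y)$. This proves Theorem 1.

For Corollary 1, take $y=x$. Equation (13) gives the lower bounds. When $x\le x_c$, inequality (12) gives $\mathcal J\ge2I(x)$ on the half-plane $x'+y'\ge2x$, which is the matching upper bound. ∎

### A.5. Proof of Theorem 2

Let $\mathcal M$ be the compact set of copulas occurring in minimizers for $J^+$. By Lemma 1 and (13), given $E_n$, the copula $\mu_n$ lies in any fixed neighborhood of $\mathcal M$ with probability tending to one.

Each statistic in the theorem differs by $O(1/n)$ from a continuous functional of $\mu_n$. For a copula with density $1+d$, we have
$$\begin{gathered}S(\mu)=12\iint(u-\tfrac12)(v-\tfrac12)\,d(u,v)\,du\,dv,\qquad \tau(\mu)=\tfrac23S(\mu)+O(\|d\|_1^2),\\ Q(\mu)=\iint\operatorname{sgn}(u-\tfrac12)\operatorname{sgn}(v-\tfrac12)\,d(u,v)\,du\,dv.\end{gathered}\tag{14}$$

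**Parts (i) and (ii).** Under (2), the strict inequality in (11) gives $\mathcal E(\mu)>0$ for $\mu\ne\Pi$. Hence $\mathcal M=\{\Pi\}$.

If (2) fails, then $J^+<I(x)+I(y)$. By (12), every $\mu\in\mathcal M$ has $\mathcal E(\mu)<0$, and in particular $\mu\neq\Pi$. These copulas have finite entropy, so they are absolutely continuous. The population versions of $D$, $R$ and $\tau^*$ are positive at every absolutely continuous copula other than $\Pi$ [18, 19, 20]. Compactness of $\mathcal M$ completes the proof of (ii).

**Two estimates.** For $\theta>0$, let $T_\theta^0f=T_\theta f-\int f$ and
$$K_\theta=T^0_\theta(1+T_\theta^0)^{-1}=T^0_\theta-T^0_\theta(1+T^0_\theta)^{-1}T^0_\theta .$$
This operator is positive semidefinite and norm continuous in $\theta$. It is bounded from $L^1$ to $L^\infty$, locally uniformly in $\theta$. Its top eigenvalue $c_\theta/2$ is simple, with eigenfunction $\varphi_\theta$.

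Let $\nu$ have finite entropy and density $1+d$. We claim the following.

(a) Locally uniformly in $\theta>0$, we have $G_\theta(\nu)\le\langle d,K_\theta d\rangle+C\|d\|_1^3$.

(b) If $\theta_j\to\theta>0$ and $\delta>0$, there is $\eta>0$ such that, for all large $j$, $G_{\theta_j}(\nu)\le(c_{\theta_j}-\eta)H(\nu)$ whenever $\|d\|_1\ge\delta$.

For (a), put $k=K_\theta d$. Then $\int k=0$, $\|k\|_\infty\le C\|d\|_1$ and $T_\theta(d-k)=k$. The function $h=(1+d)e^{-k}$ equals $1+(d-k)+(k^2/2-dk)$ up to an $L^1$ error $O(\|d\|_1^3)$. Hence
$$\langle h,T_\theta h\rangle=1+\langle k,k\rangle-2\langle d,k\rangle+\langle d-k,k\rangle+O(\|d\|_1^3)=1-\langle d,k\rangle+O(\|d\|_1^3).$$
Now (10) gives (a).

Suppose that (b) fails. Along a subsequence, there are $\nu_j$ with $\|d_j\|_1\ge\delta$ and $G_{\theta_j}(\nu_j)/H(\nu_j)\to c_\theta$. Since $\mathrm{OT}_{\theta_j}\ge0$, the numerators are bounded above, so $H(\nu_j)$ is bounded. By Pinsker's inequality, $H(\nu_j)\ge\delta^2/2$. Pass to a weak limit $\nu$. Joint lower semicontinuity of relative entropy shows that $G$ is upper semicontinuous in $(\theta,\nu)$. Thus
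$$G_\theta(\nu)\ge c_\theta\max\{H(\nu),\delta^2/2\}.$$
This contradicts (11) if $\nu\ne\ell$, and contradicts $G_\theta(\ell)=0$ otherwise.

**Part (iii).** Let $(x_j,y_j)$ violate (2) and converge to a point of the critical curve. Denote the parameters by $(\alpha_j,\beta_j)\to(\alpha,\beta)$, so that $c_\alpha+c_\beta=1$. Let $\mu^j$ be a corresponding minimizer, with density $1+d_j$ and entropy $H_j>0$. We show that every subsequence has a further subsequence along which
$$d_j/\sqrt{2H_j}\longrightarrow\pm\varphi_\beta(u)\varphi_\alpha(v)\quad\text{in }L^1.\tag{15}$$

Since $\mathcal E(\mu^j)<0$, inequality (11) gives
$$0\le\int\big\{c_{\alpha_j}H(\mu^j_u)-G_{\alpha_j}(\mu^j_u)\big\}du\le(c_{\alpha_j}+c_{\beta_j}-1)H_j=o(H_j).$$
By (b), we can choose $\delta_j\to0$ so slowly that the complement of
$$A_j=\{u:\|d_j(u,\cdot)\|_1<\delta_j\}$$
contributes $o(H_j)$ to $H_j=\int H(\mu^j_u)\,du$. We choose $\delta_j$ so that this also holds for the transpose. Then (a) and Pinsker's inequality give
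$$\int_{A_j}\langle d_j(u,\cdot),K_{\alpha_j}d_j(u,\cdot)\rangle\,du\ge(c_\alpha-o(1))H_j.\tag{16}$$
The left side is $O(\delta_j^2)$, so $H_j\to0$.

Choose $\eta_j\to0$ with $\delta_j+\sqrt{H_j}=o(\eta_j)$. Split $d_j=s_j+t_j$, where $s_j=d_j1_{\{|d_j|\le\eta_j\}}$. The entropy integrand $(1+d)\log(1+d)-d$ is at least $(1-o(1))d^2/2$ for $|d|\le\eta_j$, and at least $\eta_j|d|/3$ otherwise. Consequently,
$$\|s_j\|_2^2\le(2+o(1))H_j,\qquad\|t_j\|_1\le\frac{3H_j}{\eta_j}=o(\sqrt{H_j}),$$
$$\int_{A_j}\|t_j(u,\cdot)\|_1^2\,du\le\frac{3\delta_jH_j}{\eta_j}=o(H_j).$$

The square root of the left side of (16) is a seminorm in $d_j$. The last bound and the triangle inequality allow us to replace $d_j$ by $s_j$ there. Thus $f_j=s_j/\sqrt{2H_j}$ satisfies
$$\|f_j\|_2\le1+o(1),\qquad\int_0^1\langle f_j(u,\cdot),K_\alpha f_j(u,\cdot)\rangle\,du\ge c_\alpha/2-o(1).$$
The top eigenvalue of $K_\alpha$ is simple and isolated. Hence $\|f_j\|_2\to1$, and the $L^2$ distance from $f_j$ to the subspace $\{g(u)\varphi_\alpha(v)\}$ tends to zero. The transposed argument gives the same conclusion for $\{\varphi_\beta(u)g(v)\}$. The projections onto these two subspaces commute, and their product projects onto $\varphi_\beta(u)\varphi_\alpha(v)$. This proves (15).

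Both eigenfunctions are strictly increasing. By (14) and (15), $S(\mu^j)$, $\tau(\mu^j)$ and $Q(\mu^j)$ are nonzero and have the same sign for all large $j$.

As the sequence was arbitrary, there is an open set $O$ containing the critical curve such that this holds for every minimizer whenever $(x,y)\in O$ violates (2). Compactness of $\mathcal M$ supplies $\delta$. The reflection $Y\mapsto-Y$ preserves $E_n$ and reverses all three signs, so each sign has limiting probability $1/2$. ∎

### A.6. Proof of Theorem 3

Let $\rho$ be the functional corresponding to $\rho_n$, and let $\mu$ minimize $H$ subject to $|\rho(\mu)|\ge r$. Then $\mu\ne\Pi$, and comparison with $\Pi_m$ shows that $H(\mu)<\infty$. By reflection, we may assume $\rho(\mu)\ge r$. Lemma 1 gives
$$P(|\rho_n|\ge r)\le e^{-nH(\mu)+o(n)}.$$

We first show that $G_t(\nu)>0$ for $t>0$ and every $\nu\ne\ell$ of finite entropy. This is an instance of the strict concavity of $\mathrm{OT}_t$ proved in [21], and we include a direct argument. Let $f$ be the density of $\nu$. The optimal coupling has Lebesgue density $h(v)h(v')p_t(v,v')$, where $h$ is nonconstant and $\langle h,T_th\rangle=1$. The kernel $e^{-t|v-v'|}$ is strictly positive definite, so $(\int h)^2<\langle h,T_th\rangle=1$. By Jensen's inequality,
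$$G_t(\nu)=-2\int\log(h/f)\,d\nu\ge-2\log\int h>0.$$

Next we find $\Lambda\in\mathcal L(\mu)$ with
$$\zeta(\Lambda)\ge x,\qquad H(\Lambda)-2H(\mu)<I(x).\tag{17}$$
For $t\ge0$, let $\Lambda_t$ use the unique optimal coupling for $\mathrm{OT}_t(\mu_u)$ as its conditional law given $U=u$. Uniqueness and compactness imply that this coupling is measurable in $u$ and that $\zeta(\Lambda_t)$ is continuous in $t$.

Compare it with the coupling that places $V$ and $V'$ independently in the same interval of a grid of mesh $1/m$. That coupling has mutual information at most $\log m$, so
$$tE_{\Lambda_t}|V-V'|\le\log m+t/m .$$
Hence $\zeta(\Lambda_t)\to1$ as $t\to\infty$.

If $\zeta(\Lambda_0)\ge x$, then $\Lambda_0$ satisfies (17), since its conditional mutual information is zero. Otherwise choose $t>0$ with $\zeta(\Lambda_t)=x$. The positivity of $G_t$ gives
$$H(\Lambda_t)-2H(\mu)+\tfrac t3(1-x)=\int\mathrm{OT}_t(\mu_u)\,du<\mathrm{OT}_t(\ell)\le I(x)+\tfrac t3(1-x),$$
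which is (17).

It remains to make both constraints strict. As in A.4, mix $\Lambda$ with $\Lambda^{(m)}$, for large $m$ and with small weight $\varepsilon$. This makes $\zeta>x$. For the affine functionals $S$ and $Q$, it also makes $\rho>r$.

For Kendall's functional, let $C$ be the distribution function of $\mu$. As $m\to\infty$, the derivative of $\tau$ at $\varepsilon=0$ tends to
$$8\int\{\min(u,v)-C(u,v)\}\,d\mu .$$
The integrand is the smaller of the $\mu$-masses of the two off-diagonal quadrants at $(u,v)$. It is positive at every Lebesgue density point of the set where $\mu$ has positive density, hence $\mu$-almost everywhere. So $\tau>r$ for the mixture as well.

Take $\Lambda'$ conditionally independent, so that it has no additional cost. The lower bound in Lemma 1, followed by $\varepsilon\to0$, gives
$$\liminf_{n\to\infty}\frac1n\log P(\xi_n\ge x,|\rho_n|\ge r)\ge-H(\mu)-\{H(\Lambda)-2H(\mu)\}>-H(\mu)-I(x).$$
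Together with the two marginal estimates, this proves the theorem. ∎

## References

[1] Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association*, 116: 2009-2022.

[2] Dette, H., Siburg, K.F. & Stoimenov, P.A. (2013). A copula-based non-parametric measure of regression dependence. *Scandinavian Journal of Statistics*, 40: 21-41.

[3] Shi, H., Drton, M. & Han, F. (2022). On the power of Chatterjee's rank correlation. *Biometrika*, 109: 317-333.

[4] Zhang, Q. (2023). On the asymptotic null distribution of the symmetrized Chatterjee's correlation coefficient. *Statistics & Probability Letters*, 194.

[5] Zhang, Q. (2024). On relationships between Chatterjee's and Spearman's correlation coefficients. *Communications in Statistics - Theory and Methods*.

[6] Zhang, Q. (2024). On the extensions of the Chatterjee-Spearman test. arXiv:2406.16859.

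[7] Liu, S.-H., Shao, Q.-M. & Xu, J.-Y. (2026). Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

[8] Trashorras, J. (2008). Large deviations for symmetrised empirical measures. *Journal of Theoretical Probability*, 21: 397-412.

[9] Mukherjee, S. (2016). Estimation in exponential families on permutations. *Annals of Statistics*, 44: 853-875.

[10] Kenyon, R., Král', D., Radin, C. & Winkler, P. (2020). Permutations with fixed pattern densities. *Random Structures & Algorithms*, 56: 220-250.

[11] Guionnet, A. & Kammoun, M.S. (2023). About universality of large deviation principles for conjugacy invariant permutations. arXiv:2312.00402.

[12] Bercu, B., Bonnefont, M., Fredes, L. & Richou, A. (2024). Sharp analysis on the joint distribution of the number of descents and inverse descents in a random permutation. arXiv:2405.13439.

[13] Nutz, M. (2021). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.

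[14] Ahlswede, R. & Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4: 925-939.

[15] Dembo, A. & Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

[16] Bidaut-Véron, M.-F. & Véron, L. (1991). Nonlinear elliptic equations on compact Riemannian manifolds and asymptotics of Emden equations. *Inventiones Mathematicae*, 106: 489-539.

[17] Dolbeault, J., Esteban, M.J., Laptev, A. & Loss, M. (2013). One-dimensional Gagliardo-Nirenberg-Sobolev inequalities: remarks on duality and flows. arXiv:1309.0987.

[18] Yanagimoto, T. (1970). On measures of association and a related problem. *Annals of the Institute of Statistical Mathematics*, 22: 57-63.

[19] Blum, J.R., Kiefer, J. & Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Annals of Mathematical Statistics*, 32: 485-498.

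[20] Bergsma, W. & Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli*, 20: 1006-1028.

[21] Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A. & Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *Proceedings of AISTATS*, PMLR 89.
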